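# Automatic Bootstrap Confidence Intervals in Nonparametric Heteroscedastic Regression: A Necessary and Sufficient Smoothness Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the regression functions for which the moment-oriented bootstrap with cross-validated bandwidths is consistent. The design is equidistant and the kernels are smooth. The errors are independent, with a continuous positive variance function and uniformly integrable squares. The regression function $m$ is fixed, has finite quadratic variation and has nonvanishing smoothing bias. For a kernel estimator of even order $k$, the bootstrap is consistent on average over the interval if and only if the $L^2$-moduli of smoothness of $m$ satisfy $\omega_{k+1}(t)=o(\omega_k(t))$. In that case the confidence intervals have asymptotically correct coverage at every interior point where $m$ has a Taylor expansion of order $k$. Otherwise the bootstrap is inconsistent at almost every point. The earlier theorem of Sommerfeld required $k+2$ derivatives and error moments of all orders.

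## 1 Introduction

Suppose that we observe
$$Y_i=m(x_i)+\varepsilon_i,\qquad x_i=(i-1/2)/n,\quad 1\le i\le n,\tag{1.1}$$
with independent centred errors of variance $\mu_2(x_i)$. A confidence interval for $m(x)$ can be built from a kernel estimator $\hat m_h$ of order $k$ once the distribution of
$$S_n(x)=\sqrt{nh}\,\bigl(\hat m_h(x)-m(x)\bigr)$$
has been estimated. If $h$ is chosen by cross-validation, this distribution in general carries a bias. Härdle & Marron (1991) proposed to reproduce the bias by resampling around an oversmoothed pilot estimate.

Sommerfeld (1997) combined this idea with the moment-oriented bootstrap of Bunke (1997). He chose the main bandwidth, the pilot bandwidth and the bootstrap bandwidth by full cross-validation. His theorem 4.1 states that the resulting bootstrap is consistent if $m$ has $k+2$ continuous derivatives, the errors have moments of every order, and the second to fourth moments are twice differentiable in $x$.

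Much is known about the accuracy of related intervals. Hall (1992) compared undersmoothing with bias correction. Neumann (1995) obtained coverage rates with data-driven bandwidths, using additional derivatives and higher error moments. For nonrandom bandwidths, Calonico, Cattaneo & Farrell (2018, 2022) derived coverage expansions for robust bias correction. Cavaliere, Gonçalves, Nielsen & Zanelli (2026) proved the validity of a prepivoted bootstrap with nonrandom bandwidths, four moments and a Hölder continuous $k$-th derivative. Armstrong & Kolesár (2020) gave intervals that are honest over a specified smoothness class. Hall & Horowitz (2013) emphasized that bias estimates with conventional bandwidths are inconsistent, and obtained coverage at most points by averaging over $x$. To our knowledge, the set of regression functions for which the cross-validated bootstrap works has not been identified.

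We show that, under assumptions (A1)–(A3) below, this set is described by the condition
$$\omega_{k+1}(t)=o(\omega_k(t))\quad\text{as }t\to0,\tag{S}$$
where $\omega_j$ is the $j$-th $L^2$-modulus of smoothness of $m$.

- Under (S), the bootstrap is consistent on average over $x$. It is also consistent at each interior point where $m$ has a Taylor expansion of order $k$ (theorem 4.1). This covers the Sobolev space of order $k$ and some functions that have a $k$-th derivative nowhere. No error moment beyond the second is used.
- If (S) fails, the bootstrap is inconsistent at almost every point (theorem 4.2). A single kink is enough. Under a further condition on the kernels, and if the main bandwidth is kept in the resampling, the lower limit of the coverage probability is below the nominal level at almost every point.

Our question is analogous to that of Giné & Zinn (1989) for the bootstrap of the mean, and to the maxiset problem for estimators (Bertin & Rivoirard, 2009). The results concern a fixed $m$ and give no rates. The converse concerns this procedure, not every conceivable one. We ask more of the kernels than Sommerfeld does, namely $k+1$ derivatives, and we impose his nondegeneracy assumption on both cross-validated kernels.

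## 2 Estimation of the error moments

We assume the following throughout.

**(A1)** For each $n$ the errors $\varepsilon_i=\varepsilon_{ni}$ are independent and centred, with variances $\mu_2(x_i)$. The function $\mu_2$ is continuous and positive on $[0,1]$. The family $\{\varepsilon_{ni}^2\}$ is uniformly integrable.

**(A2)** The sums $\sum_j(m(u_j)-m(u_{j-1}))^2$ are bounded over all partitions of $[0,1]$.

Assumption (A2) admits all functions of bounded variation and all Hölder functions of order $1/2$.

We identify a vector $v\in\mathbb R^n$ with the step function equal to $v_i$ on $J_i=((i-1)/n,i/n]$. The norm and inner product of $L^2[0,1]$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_{\mathbb R}$ is the norm of $L^2(\mathbb R)$. For a function $f$ let $f_n$ be the step function with values $f(x_i)$, so that $Y=m_n+\varepsilon$. Put
$$d_n(f)^2=\|f-f_n\|^2+\frac1n\sum_{i=2}^n(f(x_i)-f(x_{i-1}))^2 .$$
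Then $d_n(m)^2\le C/n$, and $d_n(f)\le C\|f'\|/n$ for $f\in C^1$. The letters $c,C$ denote positive constants that do not depend on $n$, $x$ or the bandwidths. We write "w.h.p." for "with probability tending to one".

As in Müller & Stadtmüller (1987), the variance is estimated by smoothing squared differences. For a bandwidth $\lambda$, average $(Y_j-Y_{j-1})^2/2$ over the indices $2\le j\le n$ with $|j-i|\le\lceil n\lambda\rceil$. Let $\hat\mu_{2,i}$ be the minimum of this average and $\log n$.

**Lemma 2.1** *Let $\lambda$ be random, with $\lambda\to0$ in probability and $\lambda\ge n^{-2/3}$ w.h.p. Let $U_n\subset[0,1]$ be nonrandom intervals with $\lambda=O_P(|U_n|)$. Then*
$$\frac1{n|U_n|}\sum_{x_i\in U_n}|\hat\mu_{2,i}-\mu_2(x_i)|\xrightarrow{P}0 .$$

Let $P_*$ and $E_*$ refer to resampling given the data. The bootstrap errors $\varepsilon_i^*$ are conditionally independent and may have any data-dependent laws with
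$$E_*\varepsilon_i^*=0,\qquad E_*\varepsilon_i^{*2}=\hat\mu_{2,i},\qquad E_*\varepsilon_i^{*4}\le\log^3n .\tag{2.1}$$
Estimated third and fourth moments may therefore be matched, as Bunke proposed, subject to the last bound. The corresponding true moments need not exist. When applied to bootstrap quantities, $P$ denotes the joint law of the sample and the resample.

## 3 Bootstrap confidence intervals and the smoothness condition

Fix an even $k\ge2$. A *smoother of order $r\ge1$* is a family of operators
$$T_hf(x)=\int_0^1T_h(x,u)f(u)\,du,\qquad x\in[0,1],\quad 0<h\le1/2,$$
with the following properties.

- $T_h(x,u)=0$ for $|x-u|>h$. For $h\le x\le1-h$ we have $T_h(x,u)=T^\circ_h(x-u)$, where $T^\circ$ is an even kernel and $T_h^\circ=h^{-1}T^\circ(\cdot/h)$.
- $T_h$ reproduces polynomials of degree less than $r$.
- $T_h(x,u)$ is $k+1$ times continuously differentiable in $(x,h)$, with $|\partial_x^a\partial_h^bT_h(x,u)|\le Ch^{-1-a-b}$ for $a+b\le k+1$.

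Thus $T_hY$ is a Gasser–Müller estimator with boundary kernels. An example is the local polynomial fit of degree $r-1$ to the step function $Y$, with an even weight function in $C^{k+1}(\mathbb R)$ that is positive on $(-1,1)$ and zero elsewhere.

We use three smoothers.

- $K$ has order $k$, with $\beta=\int u^kK^\circ(u)\,du/k!\ne0$. It gives the estimator $\hat m_h=K_hY$.
- $L$ has order at least $k+1$. It serves to select the pilot bandwidth $g$.
- $M$ has order at least $k$. It gives the pilot $\tilde m=M_gY$. Both $M=K$ and $M=L$ are allowed.

Our last assumption is nondegeneracy of the bias.

**(A3)** $\|K_hm-m\|>0$ and $\|L_hm-m\|>0$ for all $h\in(0,1/2]$.

Since $K_hm$ and $L_hm$ belong to $C^{k+1}$, (A3) is automatic unless $m$ agrees almost everywhere with such a function.

Given bandwidths $h,g,h^*$, put $Y^*=\tilde m_n+\varepsilon^*$ and
$$S_n^*(x)=\sqrt{nh^*}\,\bigl(K_{h^*}Y^*(x)-\tilde m(x)\bigr),\qquad
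\Delta_n(x)=\sup_z\bigl|P_*(S_n^*(x)\le z)-P(S_n(x)\le z)\bigr| .$$
If $q_\tau(x)$ is the conditional $\tau$-quantile of $S_n^*(x)$, the confidence interval is
$$\hat I_\alpha(x)=\Bigl[\hat m_h(x)-\frac{q_{1-\alpha/2}(x)}{\sqrt{nh}},\ \hat m_h(x)-\frac{q_{\alpha/2}(x)}{\sqrt{nh}}\Bigr].$$

The modulus $\omega_j(f,t)$ is the supremum over $0<s\le t$ of the $L^2[0,1-js]$-norm of the $j$-th forward difference of $f$ with step $s$. We write $\omega_j(t)=\omega_j(m,t)$. It is continuous and nondecreasing, and
$$t^{-j}\omega_j(f,t)\le2^js^{-j}\omega_j(f,s)\quad\text{for }s\le t.\tag{3.1}$$
By (A2), $\omega_k(t)^2\le C\omega_1(t)^2\le Ct$. By (A3), $m$ is not almost everywhere a polynomial of degree less than $k$, so $\omega_k(t)\ge ct^k$ for $t\le1$. Define $t_n$ and $r_n$ by
$$r_n=\omega_k(t_n)^2=\frac1{nt_n}.$$
Both sequences are nonincreasing, and
$$cn^{-1/2}\le t_n\le Cn^{-1/(2k+1)},\qquad cn^{-2k/(2k+1)}\le r_n\le Cn^{-1/2}.\tag{3.2}$$

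For $T\in\{K,L\}$ we measure the risk by the integrated squared bias plus the leading term of the integrated variance:
$$R_T^f(h)=\|T_hf-f\|^2+\frac{v_T}{nh},\qquad v_T=\|T^\circ\|_{\mathbb R}^2\int_0^1\mu_2,\qquad R_T=R_T^m .$$
Lemma 6.1 gives $\inf R_T\le R_T(t_n)\le Cr_n$. Let $h_n$ minimize $R_K$. The next two lemmas describe how (S) governs the optimal bandwidths.

**Lemma 3.1** *Suppose that (S) holds.*

*(i) We have $\|K_hm-m\|\asymp\omega_k(h)$ on $(0,1/2]$, and hence $R_K(h)\ge c(r_n+\omega_k(h)^2)$. For every $A$, as $t\to0$,*
$$\sup_{0<s\le A}\|K_{st}m-m-s^k(K_tm-m)\|=o(\omega_k(t)).$$

*(ii) We have $h_n\asymp t_n$. If $R_K(h_n')\le\inf R_K+o(r_n)$, then $h_n'/h_n\to1$.*

*(iii) We have $\inf R_L=o(r_n)$.*

**Lemma 3.2** *If (S) fails, there are $c>0$ and an infinite set $\mathcal N$ of sample sizes such that, for $n\in\mathcal N$,*
$$R_L(g)\le\inf R_L+cr_n\quad\text{implies}\quad g\le t_n/c .$$

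## 4 Data-driven bandwidth choice

We use the full cross-validation criterion of Neumann (1992). Put $w_{ij}=\int_{J_j}T_h(x_i,u)\,du$ and $\bar Y_i=(Y_{i-1}+Y_{i+1})/2$, with $\bar Y_1=Y_2$ and $\bar Y_n=Y_{n-1}$. Define
$$FCV_T(h)=\frac1n\sum_{i=1}^n\Bigl(Y_i-\sum_{j\ne i}w_{ij}Y_j-w_{ii}\bar Y_i\Bigr)^2 .$$
The criterion is constant for $h\le1/(2n)$, so we take its smallest minimizer in $[1/(2n),1/2]$. From now on the bandwidths are the following.

- $h=\hat h$ minimizes $FCV_K$.
- $g=\hat g=\min(c_0\hat g_0,1/2)$, where $\hat g_0$ minimizes $FCV_L$ and $c_0>0$ is any constant.
- $h^*$ either minimizes $FCV_K$ computed from $Y^*$, or equals $\hat h$. Both versions are covered unless we say otherwise.
- $\lambda=\hat h$.

The first three rules include those of Sommerfeld (1997). The last one saves a separate search for $\lambda$. The proofs use only two properties of the variance estimates: they lie in $[0,\log n]$, and they satisfy the conclusion of lemma 2.1.

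The next lemma is an optimality statement of the kind proved by Rice (1984), Härdle & Marron (1985) and Li (1987). We need a form that applies to both the sample and the resample.

**Lemma 4.1** *Let $T\in\{K,L\}$ and let the data be $f(x_i)+e_i$. Suppose that the nonrandom function $f$, which may depend on $n$, satisfies*
$$\|f\|=O(1),\qquad d_n(f)^2=o(r_n),\qquad\inf R_T^f=O(r_n).$$
*Let the $e_i$ be independent and centred, with variances at most $\log n$ for large $n$, and suppose that*
$$\frac1n\sum_{\delta\le x_i\le1-\delta}e_i^2\xrightarrow P\int_\delta^{1-\delta}\mu_2\qquad(0\le\delta<1/2).$$
*Then the minimizer $\hat h_T$ of $FCV_T$ satisfies $R_T^f(\hat h_T)\le\inf R_T^f+o_P(r_n)$.*

The original sample satisfies these conditions. Together with (A3) this gives
$$\hat h,\hat g\ge ct_n\ \text{ w.h.p.},\qquad\hat h,\hat g\xrightarrow P0.\tag{4.1}$$
In particular, lemma 2.1 applies with $U_n=[0,1]$.

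**Lemma 4.2** *Under (S) we have, in probability, $\hat h/h_n\to1$, $h^*/h_n\to1$, $\hat g/h_n\to\infty$ and*
$$\sup_{0<h\le1/2}\frac{\|(K_h-I)(\tilde m-m)\|^2}{R_K(h)}\to0 .\tag{4.2}$$

We can now state the main results.

**Theorem 4.1** *Assume (A1)–(A3) and (S), and let $0<\alpha<1$.*

*(i) We have*
$$\int_0^1\Delta_n(x)\,dx\xrightarrow P0,\qquad\int_0^1\bigl|P(m(x)\in\hat I_\alpha(x))-(1-\alpha)\bigr|\,dx\to0 .$$

*(ii) Let $x_0\in(0,1)$. Suppose that $m(u)=\pi(u)+o(|u-x_0|^k)$ as $u\to x_0$, where $\pi$ is a polynomial of degree at most $k$ with $\pi(x_0)=m(x_0)$. Then*
$$\Delta_n(x_0)\xrightarrow P0,\qquad P(m(x_0)\in\hat I_\alpha(x_0))\to1-\alpha .$$

**Theorem 4.2** *Assume (A1)–(A3), and suppose that (S) fails.*

*(i) There is no Borel set $X\subset[0,1]$ of positive measure for which $\int_X\Delta_n(x)\,dx\to0$ in probability. In particular, the points $x$ with $\Delta_n(x)\to0$ in probability form a null set.*

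*(ii) Suppose in addition that $h^*=\hat h$ and*
$$\|K_a^\circ+M^\circ-K_a^\circ*M^\circ\|_{\mathbb R}>\|K_a^\circ\|_{\mathbb R}\quad\text{for all }a>0.\tag{4.3}$$
*Then for each $\alpha\in(0,1)$ there is $\delta>0$ such that, for every Borel set $X\subset[0,1]$,*
$$\liminf_n\int_XP(m(x)\in\hat I_\alpha(x))\,dx\le(1-\alpha-\delta)|X| .$$
*In particular, $\liminf_nP(m(x)\in\hat I_\alpha(x))\le1-\alpha-\delta$ for almost every $x$.*

By Plancherel's identity, (4.3) holds if the Fourier transforms satisfy $0\le\mathcal FK^\circ\le1$ and $\mathcal FM^\circ\ge0$. For $k=2$ one may take $M=K$ local linear, with a weight function that is the convolution square of a smooth even nonnegative bump.

**Corollary 4.1** *Under (A1)–(A3) the following statements are equivalent.*

*(a) Condition (S) holds.*

*(b) $\int_0^1\Delta_n(x)\,dx\to0$ in probability.*

*(c) $\hat g/\hat h\to\infty$ in probability.*

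*(d) $\inf R_L/\inf R_K\to0$.*

Statement (c) involves only observable quantities. Statement (d) makes precise Sommerfeld's remark that these intervals cannot shrink at the optimal rate: the bootstrap works exactly when the higher order smoother has a risk of smaller order.

**Examples.** Condition (S) holds whenever $\omega_{k+1}(t)=O(t^k)$. This is clear if $t^{-k}\omega_k(t)\to\infty$. Otherwise weak compactness shows that $m$ has a $k$-th derivative in $L^2$, and then
$$\omega_{k+1}(t)\le t^k\omega_1(m^{(k)},t)=o(t^k)=o(\omega_k(t)).$$
Under (A1) and (A3) we obtain the following.

- If $m\in C^k[0,1]$, the intervals are asymptotically exact at every interior point. If $m^{(k-1)}$ is absolutely continuous with $m^{(k)}\in L^2$, they are asymptotically exact at almost every point.
- The function $\sum_j2^{-jk}\cos(2^jx)$ has a $k$-th derivative nowhere. It satisfies $\omega_{k+1}(t)=O(t^k)$, so theorem 4.1(i) applies.
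- Let $k=2$ and $m(x)=|x-1/2|^\gamma$ with $0<\gamma<2$. Then $\omega_j(t)\asymp t^{\gamma+1/2}$ for $j>\gamma+1/2$. For $\gamma\ge3/2$ the bootstrap is consistent at every interior $x\ne1/2$. For $\gamma<3/2$ it is inconsistent at almost every $x$, although $m$ is analytic away from $1/2$.

## 5 Proofs

### Proof of lemma 2.1

It suffices to work on the event $n^{-2/3}\le\lambda\le\min(D|U_n|,1/2)$ with $D$ fixed. Let $U_n'$ be $U_n$ enlarged by $(D+1)|U_n|$ on both sides. The column sums of the averaging matrix are at most 3. So for any numbers $z_j$, the absolute values of their window averages, summed over $x_i\in U_n$, total at most $3\sum_{x_j\in U_n'}|z_j|$.

Let $Z_j=(\varepsilon_j-\varepsilon_{j-1})^2/2$. By (A2) and the Cauchy–Schwarz inequality,
$$\sum_{x_j\in U_n'}\bigl|(Y_j-Y_{j-1})^2/2-Z_j\bigr|\le C+C\Bigl(\sum_{x_j\in U_n'}Z_j\Bigr)^{1/2}=o_P(n|U_n|).$$
Write $Z_j=\min(Z_j,A)+(Z_j-A)_+$. By uniform integrability, the second term and its expectation contribute arbitrarily little in mean when $A$ is large.

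For the first term, apply Hoeffding's inequality separately to even and odd $j$. There are at most $n^2$ windows, each with at least $n^{1/3}$ elements. Hence the centred window averages tend to zero in probability, uniformly over the windows.

Finally, $EZ_j=(\mu_2(x_j)+\mu_2(x_{j-1}))/2$, the function $\mu_2$ is uniformly continuous, and $\lambda\to0$. For large $n$, truncation at $\log n$ can only reduce the error. ∎

### Proof of lemma 3.1

Put $\varphi_t=L_tm$ and $E_s=[0,s]\cup[1-s,1]$. Lemma 6.1 and (S) give
$$\|m-\varphi_t\|+t^{k+1}\|\varphi_t^{(k+1)}\|=o(\omega_k(t)),\qquad t^k\|\varphi_t^{(k)}\|\asymp\omega_k(t),\tag{5.1}$$
where the lower bound in the second relation follows from the first relation and (6.1). The inequality $\sup F^2\le\|F\|^2+2\|F\|\|F'\|$, applied to $F=\varphi_t^{(k)}$, then gives for every $A$
$$t^k\|\varphi_t^{(k)}1_{E_{At}}\|=o(\omega_k(t)).\tag{5.2}$$

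Using Taylor's formula outside $E_h$ and (6.2) on $E_h$, we have for $\varphi\in C^{k+1}$
$$\|K_h\varphi-\varphi-\beta h^k\varphi^{(k)}\|\le Ch^{k+1}\|\varphi^{(k+1)}\|+Ch^k\|\varphi^{(k)}1_{E_{2h}}\| .$$
The operators $K_h$ are uniformly bounded, so
$$\sup_{h\le At}\|K_hm-m-\beta h^k\varphi_t^{(k)}\|=o(\omega_k(t)).$$
With (5.1) this proves (i) for small bandwidths. Continuity and (A3) cover the remaining ones.

It follows from (i) that for every $A\ge1$ and all sufficiently small $t$,
$$\omega_k(At)\ge cA^k\omega_k(t),\quad\text{with $c$ independent of $A$.}\tag{5.3}$$
For large $n$ we thus have $R_K(h)\ge cA^{2k}r_n$ when $h\ge At_n$, and $R_K(h)\ge v_KAr_n$ when $h\le t_n/A$. So the minimizer and the approximate minimizers in (ii) are of order $t_n$. Uniformly on compact subsets of $(0,\infty)$,
$$R_K(st_n)/r_n=a_ns^{2k}+v_K/s+o(1),\qquad a_n=\|K_{t_n}m-m\|^2/r_n\asymp1 .$$
The main term is strictly convex in $s$, uniformly on compact sets. This proves (ii).

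For each $A$, lemma 6.1, (S) and (3.1) give
$$R_L(At_n)\le C\omega_{k+1}(At_n)^2+v_Lr_n/A=o(r_n)+v_Lr_n/A .$$
This proves (iii). ∎

### Proof of lemma 3.2

Write $R_{L,n}$ to display the sample size. Let $g_n$ be its minimizer, $\ell_n$ its minimum, and $\psi_n=\ell_n/r_n$. Then
$$\|m-L_{g_n}m\|^2\le\psi_nr_n,\qquad t_n/g_n\le\psi_n/v_L .$$
Suppose that $\psi_n\le v_L$, so that $g_n\ge t_n$. For $a\in\{k,k+1\}$, lemma 6.1 and (3.1) give
$$\|(L_{g_n}m)^{(a)}\|\le Cg_n^{-a}\omega_k(g_n)\le Cg_n^{k-a}t_n^{-k}r_n^{1/2}.$$
Hence, by (6.1),
$$\omega_a(st_n)\le Cr_n^{1/2}\bigl(\psi_n^{1/2}+s^a\psi_n^{a-k}\bigr),\qquad0<s\le1.\tag{5.4}$$

*Step 1.* If $\psi_n\to0$, then (5.4) with $a=k+1$ gives $\omega_{k+1}(t_n)=o(\omega_k(t_n))$. Since $nt_n$ is nondecreasing, $t_{n+1}\ge t_n/2$. Condition (S) then follows from (3.1). As (S) fails, there is $\eta>0$ with $\psi_n\ge\eta$ for infinitely many $n$.

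*Step 2.* There are an integer $N\ge2$ and $\psi_0>0$ such that, for large $n$,
$$\psi_n\le\psi_0\quad\text{implies}\quad r_{Nn}\le N^{-1/3}r_n.\tag{5.5}$$
Indeed, monotonicity gives $r_{Nn}\le\max\{\omega_k(t)^2,1/(Nnt)\}$ for every $t$. Take $t=N^{-1/2}t_n$ and use (5.4) with $a=k$. The maximum is then at most
$$r_n\max\{C(\psi_n+N^{-k}),N^{-1/2}\}.$$
Choose first $N$ large and then $\psi_0$ small.

*Step 3.* Start from a large $n_0$ with $\psi_{n_0}\ge\eta$, and put $n_j=N^jn_0$. Since $0<\ell_n\le Cn^{-1/2}$, there is a first $j$ with $\ell_{n_{j+1}}\le N^{-1/3}\ell_{n_j}$.

Let $i<j$. If $\psi_{n_i}\le\psi_0$, then (5.5) gives $\psi_{n_{i+1}}\ge\psi_{n_i}$. Otherwise the monotonicity of $r_n$ gives $\psi_{n_{i+1}}\ge N^{-1/3}\psi_0$. Therefore $\psi_{n_j}\ge\min(\eta,N^{-1/3}\psi_0)$. We have found $c_1>0$ and infinitely many $n$ with
$$\ell_n-\ell_{Nn}\ge c_1r_n\ge c_1r_{Nn}.$$

*Step 4.* For such an $n$, suppose that $R_{L,Nn}(g)\le\ell_{Nn}+c_1r_{Nn}/2$. Then
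$$\frac{(N-1)v_L}{Nng}=R_{L,n}(g)-R_{L,Nn}(g)\ge\ell_n-\ell_{Nn}-\frac{c_1r_{Nn}}2\ge\frac{c_1r_{Nn}}2 .$$
Thus $g\le Ct_{Nn}$. Let $\mathcal N$ consist of these numbers $Nn$. ∎

### Proof of lemma 4.1

Write the criterion as $\|(I-H)(f_n+e)\|^2$, where the matrix $H=H(h)$ has zero diagonal. Put $s=\log h$. For $nh\ge1/2$, the entries of $H$ and of its first $k+1$ derivatives in $s$ are bounded by $C/(nh)$, and they vanish for $|i-j|>nh+1$. All these matrices therefore have bounded operator norms. With $b=(I-H)f_n$ and $a=(I-H)^\top b$,
$$FCV_T(h)-\|e\|^2=\|b\|^2+2\langle a,e\rangle+Q+\Gamma,$$
where
$$Q=\frac1n\sum_{i\ne j}(H^\top H-2H)_{ij}e_ie_j,\qquad\Gamma=\frac1n\sum_j(H^\top H)_{jj}e_j^2 .$$

*The bias term.* Let $W=(w_{ij})$. Both $\|(H-W)f_n\|$ and $\|T_h(f_n-f)\|$ are at most $Cd_n(f)$. By lemma 6.1 and (3.1),
$$\|Wf_n-T_hf_n\|\le n^{-1}\|(T_hf_n)'\|\le C(nh)^{-1}\omega_1(f_n,h)\le C\omega_1(f_n,1/n)\le Cd_n(f).$$
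Hence $\|b\|=\|T_hf-f\|+o(r_n^{1/2})$ uniformly in $h$.

*The linear term.* Divide the range of $s$ into intervals $\Lambda$ of length of order $\rho=r_n^{1/(2k+2)}$. On each of them, write $a$ as its Taylor polynomial of degree $k$ in $s$ plus the integral remainder.

The remainder has norm at most $C\rho^{k+1}=Cr_n^{1/2}$. The polynomial thus has norm at most $C(\|b\|+r_n^{1/2})$. It takes its values in a nonrandom subspace of dimension at most $k+1$. Let $\Pi_\Lambda$ be the projection onto that subspace. On $\Lambda$ we obtain
$$|\langle a,e\rangle|\le C(\|b\|+r_n^{1/2})\,\Xi_\Lambda,\qquad
\Xi_\Lambda=\|\Pi_\Lambda e\|+\frac1{|\Lambda|}\int_\Lambda|\langle\partial_s^{k+1}a,e\rangle|\,ds .$$
Here $E\Xi_\Lambda^2\le Cn^{-1}\log n$, and there are $O(\rho^{-1}\log n)$ intervals. Therefore
$$E\sup_h\frac{\langle a,e\rangle^2}{(\|b\|^2+r_n)^2}\le\frac{C\log^2n}{n\,r_n^{(2k+3)/(2k+2)}}\to0,$$
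by (3.2) and because $2k(2k+3)<(2k+1)(2k+2)$.

*The off-diagonal term.* The coefficient matrices in $Q$ and $\partial_sQ$ have $O(n^2h)$ nonzero entries, each of size $O(1/(nh))$. Only terms with $i\ne j$ occur, so second moments suffice to give
$$EQ^2+E(\partial_sQ)^2\le\frac{C\log^2n}{n^2h}.$$
By (6.4), the same bound holds for $E\sup Q^2$ over an $s$-interval of length one. Since $((nh)^{-1}+r_n)^2\ge r_n/(nh)$, summing over $O(\log n)$ such intervals yields
$$E\sup_h\frac{Q^2}{((nh)^{-1}+r_n)^2}\le Ct_n\log^3n\to0 .$$

*The diagonal term.* We always have $0\le(H^\top H)_{jj}\le C/(nh)$. Fix a small $\delta>0$. For $h\le\delta/4$, $x_j\in[\delta,1-\delta]$ and large $n$, the entry $(H^\top H)_{jj}$ equals the sum of squares of an interior row of $H$.

Such a row sums to one and has at most $Cnh$ nonzero entries, so its sum of squares is at least $c/(nh)$. Multiplied by $nh$, this sum tends to $\|T^\circ\|_{\mathbb R}^2$ as $nh\to\infty$. It follows that $\Gamma\ge c/(nh)$ for all $h\le n^{-1}\log n$ w.h.p., and that
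$$\sup_{n^{-1}\log n\le h\le\delta/4}|nh\Gamma-v_T|\le C\delta+o_P(1).$$
For $h>\delta/4$, both $\Gamma$ and $v_T/(nh)$ are uniformly $O_P(1/n)=o_P(r_n)$.

Combining the four terms, we see that w.h.p. $FCV_T(h)-\|e\|^2\ge c/\log n$ for all $h\le n^{-1}\log n$. Uniformly over all larger $h$,
$$FCV_T(h)-\|e\|^2=R_T^f(h)+o_P(1)\,(R_T^f(h)+r_n).$$
Since $\inf R_T^f=O(r_n)$, the assertion follows. ∎

### Proof of lemma 4.2

We begin with a remark that does not use (S). By (4.1),
$$\|\tilde m\|\le C\|Y\|=O_P(1),\qquad d_n(\tilde m)\le C\|Y\|/(n\hat g)=O_P(r_n).\tag{5.6}$$
By lemma 2.1, (2.1) and Chebyshev's inequality, the bootstrap errors obey the law of large numbers required in lemma 4.1. Hence, for the reselected $h^*$,
$$\inf R_K^{\tilde m}=O_P(r_n)\quad\text{implies}\quad R_K^{\tilde m}(h^*)\le\inf R_K^{\tilde m}+o_P(r_n).\tag{5.7}$$
To see this, take events of probability arbitrarily close to one on which the required bounds hold with nonrandom constants and null sequences. Then apply lemma 4.1 conditionally, along any sequence of samples from these events.

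Now assume (S). Lemmas 3.1 and 4.1 give $\hat h/h_n\to1$ and $R_L(\hat g_0)=o_P(r_n)$. The latter implies $\hat g/t_n\to\infty$ in probability.

Put $g=\hat g$, which equals $c_0\hat g_0$ w.h.p. With $\varphi=L_{\hat g_0}m$ and $\psi=(M_g-I)\varphi$,
$$\tilde m-m=M_g\varepsilon+M_g(m_n-m)+(M_g-I)(m-\varphi)+\psi .$$
The first three terms have norm $o_P(r_n^{1/2})$. For the first, use lemma 6.2 with $u=At_n$ and $A$ arbitrarily large. For the second, use $d_n(m)^2\le C/n$. For the third, use $\|m-\varphi\|^2\le R_L(\hat g_0)$.

By lemma 6.1 and (5.1), $\|\psi\|\le C\omega_k(g)$. Outside $E_g$ the operator $M_g$ is a convolution and commutes with differentiation. On $E_g$ we use (6.2). With (5.1) and (5.2), this gives
$$\|\psi^{(k)}\|\le Cg\|\varphi^{(k+1)}\|+C\|\varphi^{(k)}1_{E_{2g}}\|=o_P(1)\,g^{-k}\omega_k(g).$$
Fix $A\ge1$. Uniformly for $h\le Ag$, (3.1) and monotonicity give
$$\|(K_h-I)\psi\|\le Ch^k\|\psi^{(k)}\|=o_P(1)\,\omega_k(h).$$
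For $h>Ag$, (5.3) gives $\|(K_h-I)\psi\|\le C\omega_k(g)\le CA^{-k}\omega_k(h)$ w.h.p. Since $A$ is arbitrary, (4.2) follows from lemma 3.1(i).

By (4.2), $R_K^{\tilde m}/R_K\to1$ in probability, uniformly in $h$. Thus (5.7) and lemma 3.1(ii) give $h^*/h_n\to1$. ∎

### Proof of theorem 4.1

Put $\sigma(x)^2=\mu_2(x)\|K^\circ\|_{\mathbb R}^2$. We treat the stochastic terms first and then the bias terms.

*Stochastic terms.* Fix $x\in(0,1)$. Lemma 4.2 and (6.6) show that
$$K_{\hat h}\varepsilon(x)-K_{h_n}\varepsilon(x)=o_P(r_n^{1/2}),\qquad K_{h^*}\varepsilon^*(x)-K_{h_n}\varepsilon^*(x)=o_P(r_n^{1/2}).$$
For the second relation we also use lemma 2.1 with $U_n=[x-2h_n,x+2h_n]$.

By lemma 6.3, $\sqrt{nh_n}K_{h_n}\varepsilon(x)$ converges in law to $N(0,\sigma(x)^2)$. The same holds conditionally, in probability, for $\sqrt{nh_n}K_{h_n}\varepsilon^*(x)$. Indeed, its variance tends to $\sigma(x)^2$ by lemma 2.1, and the fourth moments of its summands add up to at most $C\log^3n/(nh_n)$.

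*Bias terms in case (i).* The two bias terms are
$$K_{\hat h}m_n-m\qquad\text{and}\qquad K_{h^*}\tilde m_n-\tilde m .\tag{5.8}$$
Put $B_n=K_{h_n}m-m$, so that $\|B_n\|=O(r_n^{1/2})$. By lemma 3.1(i), lemma 4.2, (5.6) and $d_n(m)^2\le C/n$, both terms in (5.8) differ from $B_n$ by $o_P(r_n^{1/2})$ in $L^2$-norm.

*Bias terms in case (ii).* Put $B_n(x_0)=\beta h_n^k\pi^{(k)}$, and note that $h_n^k=O(r_n^{1/2})$. Write $m_n=\pi+\eta_n$. As $s\to0$ with $s\ge1/n$,
$$\sup_{|u-x_0|\le s}|\eta_n(u)|\le C/n+o(s^k).$$
Hence the first term in (5.8), evaluated at $x_0$, is $B_n(x_0)+o_P(r_n^{1/2})$.

In the second term, replacing $\tilde m_n$ by $\tilde m$ causes an error of at most
$$C\sup|\tilde m'|/n\le C\|Y\|\,\hat g^{-3/2}/n=o_P(r_n^{1/2}),$$
because $\hat g/t_n\to\infty$ and $t_n\ge cn^{-1/2}$. Now split $\tilde m=M_{\hat g}\pi+M_{\hat g}\eta_n+M_{\hat g}\varepsilon$.

Near $x_0$, the function $M_{\hat g}\pi$ is a polynomial with $k$-th derivative $\pi^{(k)}$. It contributes $\beta h^{*k}\pi^{(k)}$. For the other two parts we use, from (6.2),
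$$|(K_h-I)F(x_0)|\le Ch_n^{k-1}\int_{|y-x_0|\le2h_n}|F^{(k)}(y)|\,dy\qquad(h\le2h_n).$$
For $F=M_{\hat g}\eta_n$ this is at most $Ch_n^k\hat g^{-k}(1/n+o_P(\hat g^k))=o_P(r_n^{1/2})$. For $F=M_g\varepsilon$, the supremum over $g\ge At_n$ has expectation at most $CA^{-k-1/2}r_n^{1/2}$, by (6.5). Since $A$ is arbitrary, the second term in (5.8) at $x_0$ is also $B_n(x_0)+o_P(r_n^{1/2})$.

*Conclusion.* We have shown that
$$S_n(x)=\sqrt{nh_n}\,\{K_{h_n}\varepsilon(x)+B_n(x)\}+o(1),\qquad S_n^*(x)=\sqrt{nh_n}\,\{K_{h_n}\varepsilon^*(x)+B_n(x)\}+o(1).$$
In case (i) the remainders tend to zero in measure for $P\otimes dx$. In case (ii) they tend to zero in probability at $x_0$.

In the same sense, both distribution functions are approximated uniformly in $z$ by
$$\Phi\bigl((z-\sqrt{nh_n}B_n(x))/\sigma(x)\bigr).$$
Consequently $q_\tau(x)-\sqrt{nh_n}B_n(x)\to\sigma(x)\Phi^{-1}(\tau)$. The interval covers $m(x)$ exactly when $q_{\alpha/2}(x)\le S_n(x)\le q_{1-\alpha/2}(x)$. All assertions now follow, those in (i) by bounded convergence. ∎

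### Proof of theorem 4.2

Let $n\to\infty$ through the set $\mathcal N$ of lemma 3.2. The selected bandwidths need not have deterministic equivalents here. We therefore obtain bounds that are uniform over their possible values.

*Step 1: the range of the bandwidths.* By lemmas 3.2 and 4.1, $ct_n\le\hat g\le Ct_n$ w.h.p. Lemmas 6.1 and 6.2 then give $\|\tilde m-m\|=O_P(r_n^{1/2})$. For all $h$,
$$|R_K^{\tilde m}(h)^{1/2}-R_K(h)^{1/2}|\le C\|\tilde m-m\| .$$
So (5.7) gives $R_K(h^*)=O_P(r_n)$ for the reselected $h^*$. For $h^*=\hat h$ this is immediate from lemma 4.1.

We can thus fix $D$ such that the product set
$$\Theta=\{(h,g):R_K(h)\le Dr_n,\ t_n/D\le g\le Dt_n\}$$
contains $(\hat h,\hat g)$ w.h.p., and contains $(h^*,\hat g)$ with probability at least $0.9$ for large $n$.

Choose $\chi\in C_c^\infty(0,1)$ with $\langle m,\chi^{(k)}\rangle\ne0$. As $h\to0$,
$$\langle K_hm-m,\chi\rangle=\langle m,K_h^\circ*\chi-\chi\rangle=\beta h^k\langle m,\chi^{(k)}\rangle+o(h^k).$$
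With (A3), this shows that $\|K_hm-m\|\ge ch^k$ for all $h$. Hence $ct_n\le h\le Cn^{-1/(4k)}$ on $\Theta$.

For a fixed element of $\Theta$, the linear statistics below therefore involve only the errors with $|x_i-x|\le u_n=Cn^{-1/(4k)}$. We remove from $X$ the points within $u_n$ of the boundary, which changes all integrals by $o(1)$. At the remaining points all smoothers act as convolutions.

Choose $n^{-2}$-nets, with $O(n^2)$ points each, in the two factors of $\Theta$. Round each selected bandwidth to a nearest net point. Within $\Theta$, rounding changes $K_hY(x)$, $M_gY(x)$ and $K_hM_gY(x)$ by at most
$$Cn^{-2}t_n^{-3/2}\|Y\|=O_P(n^{-5/4}),\tag{5.9}$$
uniformly in $x$. Lemma 6.4 applies to the product of the nets.

*Step 2: a statistic that predicts the sign of the bootstrap bias.* On $\Theta$ we have $a=h/t_n\ge c$ and $b=g/t_n\in[1/D,D]$. Choose $\rho$ such that $|\mathcal FK^\circ(a\xi)|\le1/2$ for $|\xi|\ge\rho$ and all these $a$. The function $\mathcal FM^\circ$ is real on $\mathbb R$, entire and not identically zero, so
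$$\inf_b\int_{|\xi|\ge\rho}\mathcal FM^\circ(b\xi)^2\,d\xi>0 .$$
Choose a real even $\zeta\in C_c^\infty(\mathbb R)$ whose transform is sufficiently close in $L^2$ to $1_{[-\rho,\rho]}$. Then, uniformly in $a$ and $b$,
$$\int(1-\mathcal FK^\circ(a\xi))(1-\mathcal F\zeta(\xi))\,\mathcal FM^\circ(b\xi)^2\,d\xi\ge c>0.\tag{5.10}$$

Put $\zeta_t=t^{-1}\zeta(\cdot/t)$. Let $Z_g(x)$ be $((\zeta_{t_n}*M_g^\circ-M_g^\circ)*\varepsilon)(x)$ divided by its standard deviation. For $\theta=(h,g)\in\Theta$ put
$$U_\theta=r_n^{-1/2}(K_h-I)M_g\varepsilon,\qquad V_\theta=r_n^{-1/2}(K_h-I)M_gm_n .$$
The definition of $\Theta$ and lemma 6.1 give $\|V_\theta\|\le C$.

By lemma 6.3, Plancherel's identity and (5.10), the pair $(U_\theta(x),Z_g(x))$ is asymptotically normal, uniformly in $\theta$ and $x$. The variance of $U_\theta(x)$ is bounded, and the covariance is at least $4\gamma$ for some $\gamma>0$.

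Fix $A>0$ and put $p=1-\Phi(A)$. In any normal limit, the residual of $U$ after regression on $Z$ is independent of $Z$ and has bounded variance. On the event $\{Z\ge A,\ U\le3\gamma A\}$ this residual is at most $-\gamma A$. Hence, uniformly,
$$P(Z_g(x)\ge A)=p+o(1),\qquad P(Z_g(x)\ge A,\ U_\theta(x)\le3\gamma A)\le CpA^{-2}+o(1).\tag{5.11}$$
Here and in step 3, $C$ does not depend on $A$.

*Step 3: proof of (i).* Let $\theta=(h,g)$ now be the rounded value of $(h^*,\hat g)$, and put $\Psi(x)=1\{Z_g(x)\ge A\}$. This indicator is a function of the original sample. Lemma 6.4 and (5.11) give, for any nonrandom measurable $w_n$ with values in $[0,1]$,
$$\int_X\Psi w_n=p\int_Xw_n+o_P(1).\tag{5.12}$$

On the event $(h^*,\hat g)\in\Theta$, (5.6) and (5.9) give
$$\frac{S_n^*(x)}{\sqrt{nh^*r_n}}=U_\theta(x)+V_\theta(x)+r_n^{-1/2}K_{h^*}\varepsilon^*(x)+\mathrm{rem}(x),\qquad\|\mathrm{rem}\|=o_P(1).$$
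If $S_n^*(x)\le0$, then either $U_\theta(x)\le3\gamma A$, or one of the other three terms exceeds $\gamma A$ in absolute value. We bound the contribution of each case to $E\int_X\Psi\,1\{S_n^*\le0\}$.

- The event $(h^*,\hat g)\notin\Theta$ contributes at most $0.1\,p|X|+o(1)$, by (5.12).
- The cases involving $U_\theta$ and $V_\theta$ contribute at most $CpA^{-2}+o(1)$. For fixed $\theta$ this follows from (5.11) and $|\{x:|V_\theta(x)|>\gamma A\}|\le CA^{-2}$. Lemma 6.4 transfers the bound to the random $\theta$.
- By (6.5),
$$P_*\Bigl(\sup_{h'\ge ct_n}|K_{h'}\varepsilon^*(x)|>\gamma Ar_n^{1/2}\Bigr)\le CA^{-2}(1+\kappa_n(x)),$$
where $\kappa_n\ge0$ and $\int\kappa_n\le Cn^{-1}\sum_i|\hat\mu_{2,i}-\mu_2(x_i)|=o_P(1)$. By (5.12) and bounded convergence, this case contributes at most $CpA^{-2}+o(1)$.
- The remainder contributes $o(1)$.

For a sufficiently large fixed $A$ we conclude that
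$$E\int_X\Psi(x)\,P_*(S_n^*(x)\le0)\,dx\le0.2\,p|X|+o(1).$$
Suppose that $\int_X\Delta_n\to0$ in probability. Then $P_*(S_n^*(x)\le0)$ may be replaced here by the nonrandom function $P(S_n(x)\le0)$. By (5.12),
$$\int_XP(S_n(x)\le0)\,dx\le0.2|X|+o(1).$$
The same argument with $1\{Z_g(x)\le-A\}$ gives $\int_XP(S_n(x)>0)\,dx\le0.2|X|+o(1)$. The two integrals add up to $|X|>0$, which is a contradiction.

The pointwise statement follows by dominated convergence, applied to the set of points at which $E\Delta_n(x)\to0$.

*Step 4: proof of (ii).* Let $h^*=\hat h$ and $z=\Phi^{-1}(1-\alpha/2)$. By (5.6), the conditional mean of $S_n^*$ differs from
$$\hat b=\sqrt{n\hat h}\,(K_{\hat h}-I)M_{\hat g}Y$$
by a term of $L^2$-norm $\sqrt{n\hat h}\,O_P(r_n)$. This is $o_P(1)$ by (3.2) and (4.1).

The conditional variance is a weighted sum of the $\hat\mu_{2,i}$. Its weights are at most $C/(n\hat h)$ and vanish for $|x_i-x|>2\hat h$. By lemma 2.1 with $U_n=[0,1]$, it converges to $\sigma(x)^2$ in $L^1(dx)$, in probability. The fourth moments of the centred summands add up to at most $C\log^3n/(n\hat h)$. Lyapunov's theorem gives
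$$q_\tau(x)-\hat b(x)\to\sigma(x)\Phi^{-1}(\tau)\quad\text{in measure for }P\otimes dx .$$

Fix $z'>z$. By (5.9), outside a set of vanishing $P\otimes dx$-measure, coverage of $m(x)$ implies
$$|(G*Y)(x)-m(x)|\le\frac{z'\sigma(x)}{\sqrt{nh}},\qquad G=K_h^\circ+M_g^\circ-K_h^\circ*M_g^\circ,\tag{5.13}$$
where $(h,g)$ is the rounded value of $(\hat h,\hat g)$.

The ratio $\|G\|_{\mathbb R}/\|K_h^\circ\|_{\mathbb R}$ is a continuous function of $h/g$. It exceeds one by (4.3), and it tends to infinity as $h/g\to\infty$. It is therefore at least some $\nu>1$ on $\Theta$. Similarly $t_n\|G\|_{\mathbb R}^2\ge c$ on $\Theta$, because $g\|G\|_{\mathbb R}^2\to\|M^\circ\|_{\mathbb R}^2$ as $h/g\to\infty$.

For fixed $(h,g)\in\Theta$, lemma 6.3 shows that $(G*Y)(x)$ is asymptotically normal, with standard deviation at least $(\nu+o(1))\sigma(x)/\sqrt{nh}$. Whatever its mean, (5.13) has probability at most $2\Phi(z'/\nu)-1+o(1)$, uniformly. Apply lemma 6.4 and let $z'\downarrow z$ to obtain
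$$\limsup_{n\in\mathcal N}\int_XP(m(x)\in\hat I_\alpha(x))\,dx\le(2\Phi(z/\nu)-1)\,|X| .$$
The constant is smaller than $1-\alpha$ and does not depend on $X$. Fatou's lemma gives the pointwise statement. ∎

### Proof of corollary 4.1

Under (S), statements (b), (c) and (d) follow from theorem 4.1, lemma 4.2 and lemma 3.1, respectively.

If (S) fails, theorem 4.2 excludes (b). Along $\mathcal N$ we have $\hat g\le Ct_n\le C'\hat h$ w.h.p., which excludes (c). Along $\mathcal N$ the minimizer of $R_L$ is at most $Ct_n$, so $\inf R_L\ge cr_n\ge c'\inf R_K$. This excludes (d). ∎

## 6 Some technical lemmas

Let $W^j$ be the space of functions on $[0,1]$ with an absolutely continuous $(j-1)$-th derivative and a $j$-th derivative in $L^2$. We use the equivalence of the modulus of smoothness and the K-functional (DeVore & Lorentz, 1993, chapter 6, theorem 2.4). For $f\in L^2[0,1]$ and $0<t\le1$,
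$$\omega_j(f,t)\asymp\inf_{\varphi\in W^j}\bigl\{\|f-\varphi\|+t^j\|\varphi^{(j)}\|\bigr\},\tag{6.1}$$
with constants depending only on $j$. The first lemma contains the usual Jackson and Bernstein type estimates.

**Lemma 6.1** *Let $T$ be a smoother of order $r$, and let $1\le j\le r$ and $j\le a\le k+1$. The operators $T_h$ are uniformly bounded on $L^2$. For $\varphi\in W^j$ and $f\in L^2$,*
$$|T_h\varphi(x)-\varphi(x)|+h^a|(T_h\varphi)^{(a)}(x)|\le Ch^{j-1}\int_{|u-x|\le h}|\varphi^{(j)}(u)|\,du,\tag{6.2}$$
$$\|T_hf-f\|+h^a\|(T_hf)^{(a)}\|\le C\omega_j(f,h).\tag{6.3}$$

*Proof.* The kernels of $T_h$ and $h^a\partial_x^aT_h$ are bounded by $Ch^{-1}1\{|x-u|\le h\}$, so these operators are uniformly bounded. Both $T_h-I$ and $\partial_x^aT_h$ annihilate polynomials of degree less than $j$. Subtracting the Taylor polynomial of $\varphi$ at $x$ gives (6.2). The right side of (6.2) has norm at most $Ch^j\|\varphi^{(j)}\|$. Now write $f=(f-\varphi)+\varphi$ and use (6.1). ∎

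We also use the elementary inequality
$$\sup_\Lambda F^2\le C\int_\Lambda(F^2+F'^2),\tag{6.4}$$
valid for continuously differentiable $F$ on an interval $\Lambda$ of length at least $\log2$.

**Lemma 6.2** *Let $T$ be a smoother, and let the $e_i$ be independent and centred. Put*
$$\bar v(x,h)=\frac1{nh}\sum_{|x_i-x|\le2h}Ee_i^2 .$$
*For $1/n\le u\le1/4$, $0\le a\le k$ and $0<\eta\le1/2$,*
$$E\sup_{u\le h\le1/2}|(T_he)^{(a)}(x)|^2\le C\int_u^{1/2}\frac{\bar v(x,h)}{nh^{2a+2}}\,dh,\tag{6.5}$$
$$E\sup_{|h/u-1|\le\eta}|T_he(x)-T_ue(x)|^2\le C\eta^2\,\frac{\bar v(x,u)}{nu}.\tag{6.6}$$
*For bounded variances, the right side of (6.5) is at most $C/(nu^{2a+1})$.*

*Proof.* Regard $F=(T_he)^{(a)}(x)$ as a function of $\log h$. Both $F$ and $F'$ are linear forms in the $e_i$ with $|x_i-x|\le h+1/(2n)$. Their coefficients are bounded by $C/(nh^{a+1})$. Taking expectations in (6.4) gives (6.5). For (6.6), write the increment as an integral of $F'$ and apply the Cauchy–Schwarz inequality. ∎

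**Lemma 6.3** *Let $G=G_n$ be continuously differentiable and supported in $[-u_n,u_n]$, where $u_n\to0$. Suppose that*
$$\sup|G|\le C/t_n,\qquad\|G\|_{\mathbb R}^2\le C/t_n,\qquad\|G'\|_{\mathbb R}^2\le C/t_n^3 .$$
*Then $r_n^{-1/2}(G*\varepsilon)(x)$ has variance $\mu_2(x)t_n\|G\|_{\mathbb R}^2+o(1)$, and its Lévy distance from the centred normal law with this variance tends to zero. This holds uniformly in $G$ and $x\in[u_n,1-u_n]$. The corresponding joint statement holds for two such functions.*

*Proof.* The coefficients $v_i=r_n^{-1/2}\int_{J_i}G(x-u)\,du$ satisfy $\max|v_i|\le Cr_n^{1/2}$. Poincaré's inequality on each cell gives
$$\sum_iv_i^2=t_n\|G\|_{\mathbb R}^2+O(t_nn^{-2}\|G'\|_{\mathbb R}^2)=t_n\|G\|_{\mathbb R}^2+O(r_n^2).$$
The variance formula follows from the continuity of $\mu_2$. Uniform integrability gives Lindeberg's condition along any sequence of pairs $(G,x)$. The joint statement follows by the Cramér–Wold device. ∎

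By Young's inequality, these bounds hold for all the kernels to which the lemma is applied in section 5.

**Lemma 6.4** *Let $\Theta_n$ have at most $n^C$ elements, and let $u_n=O(n^{-c})$. For $\theta\in\Theta_n$, let $\Psi_\theta(x)\in[0,1]$ be a measurable function of $x$ and of the errors $\varepsilon_i$ with $|x_i-x|\le u_n$. Then, for any Borel sets $X_n\subset[0,1]$,*
$$E\max_{\theta\in\Theta_n}\Bigl|\int_{X_n}(\Psi_\theta(x)-E\Psi_\theta(x))\,dx\Bigr|\to0 .$$

*Proof.* Group the design points into at most $2/u_n$ intervals of length at most $u_n$. Changing the errors in one group changes the integral by at most $3u_n$. By the bounded differences inequality (McDiarmid, 1989), a deviation larger than $\eta$ has probability at most $2\exp(-\eta^2/(9u_n))$. Take a union bound over $\Theta_n$, and note that the maximum is at most one. ∎

## References

Armstrong, T. B. & Kolesár, M. (2020). Simple and honest confidence intervals in nonparametric regression. *Quantitative Economics* 11, 1–39.

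Bertin, K. & Rivoirard, V. (2009). Maxiset in sup-norm for kernel estimators. *TEST* 18, 475–496.

Bunke, O. (1997). Work on the moment-oriented bootstrap, as cited in Sommerfeld (1997).

Calonico, S., Cattaneo, M. D. & Farrell, M. H. (2018). On the effect of bias estimation on coverage accuracy in nonparametric inference. *J. Amer. Statist. Assoc.* 113, 767–779.

Calonico, S., Cattaneo, M. D. & Farrell, M. H. (2022). Coverage error optimal confidence intervals for local polynomial regression. *Bernoulli* 28, 2998–3022.

Cavaliere, G., Gonçalves, S., Nielsen, M. Ø. & Zanelli, E. (2026). Improved inference for nonparametric regression and regression-discontinuity designs. arXiv:2512.00566.

DeVore, R. A. & Lorentz, G. G. (1993). *Constructive Approximation.* Springer, Berlin.

Giné, E. & Zinn, J. (1989). Necessary conditions for the bootstrap of the mean. *Ann. Statist.* 17, 684–691.

Hall, P. (1992). On bootstrap confidence intervals in nonparametric regression. *Ann. Statist.* 20, 695–711.

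Hall, P. & Horowitz, J. (2013). A simple bootstrap method for constructing nonparametric confidence bands for functions. *Ann. Statist.* 41, 1892–1921.

Härdle, W. & Marron, J. S. (1985). Optimal bandwidth selection in nonparametric regression function estimation. *Ann. Statist.* 13, 1465–1481.

Härdle, W. & Marron, J. S. (1991). Bootstrap simultaneous error bars for nonparametric regression. *Ann. Statist.* 19, 778–796.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.* 15, 958–975.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics 1989*, 148–188. Cambridge University Press.

Müller, H.-G. & Stadtmüller, U. (1987). Estimation of heteroscedasticity in regression analysis. *Ann. Statist.* 15, 610–625.

Neumann, M. H. (1992). Work on full cross-validation, as cited in Sommerfeld (1997).

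Neumann, M. H. (1995). Automatic bandwidth choice and confidence intervals in nonparametric regression. *Ann. Statist.* 23, 1937–1959.

Rice, J. (1984). Bandwidth choice for nonparametric regression. *Ann. Statist.* 12, 1215–1230.

Sommerfeld, V. (1997). Construction of automatic confidence intervals in nonparametric heteroscedastic regression by a moment-oriented bootstrap. Discussion Paper 97-22, Sonderforschungsbereich 373, Humboldt-Universität zu Berlin.
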